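# Large-neighborhood infeasible algorithm with square-root dependence on κ for scaled P\*(κ) horizontal linear complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study horizontal linear complementarity problems over a symmetric cone of rank $r$ under the *scaled* $P_*(\kappa)$ property. This property follows from the Cartesian $P_*(\kappa)$ property but, unlike it, admits nonmonotone problems over an irreducible cone. Given a bound on the size of some feasible point, our infeasible algorithm reduces the gap and the residual by a factor $\varepsilon$ in $O(\sqrt{(1+\kappa)r\bar r}\,\log(r/\varepsilon))$ iterations, where $\bar r$ is the largest rank of an irreducible factor. An iteration solves one linear system and evaluates a barrier defined by a convex problem in the eigenvalues of the iterate. For Cartesian problems, a simpler barrier removes the factor $\bar r$. Both results improve the bound $O((1+\kappa)^3r^{3/2}\log\varepsilon^{-1})$ of Asadi, Mansouri, Darvay, Zangiabadi and Mahdavi-Amiri.

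**Keywords:** horizontal linear complementarity problem, infeasible interior-point method, large neighborhood, handicap, Euclidean Jordan algebra.

## 1 Introduction

The theory of interior-point methods (IPMs) for nonmonotone linear complementarity problems (LCPs) rests on the class $P_*(\kappa)$ of Kojima et al. [2]. For $n$ variables and a well-centered feasible start, their method halves the gap in $O((1+\kappa)\sqrt n)$ iterations. Infeasible IPMs need no such start, but usually have weaker bounds, such as the $O((1+\kappa)^2n)$ of Potra and Sheng [3]. The smallest valid $\kappa$, called the handicap, can be exponential in the input size [4], and rescaling does not always make it small [5]. The linear dependence on $\kappa$ was first improved by Ma, Végh and Vladu [6], who obtained $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ over the nonnegative orthant.

Over symmetric cones, the standard assumption is the Cartesian $P_*(\kappa)$ property, used by Luo and Xiu [7]. Wang and Lesaja [8] proved the bound $O((1+\kappa)\sqrt r\log(r/\varepsilon))$ for a feasible IPM. Asadi et al. [1] treated the horizontal problem (SCHLCP) by a large-neighborhood infeasible IPM. Their Theorem 6.1 gives $O((1+4\kappa)^3r^{3/2}\sqrt l\log\varepsilon^{-1})$ iterations, where $l\ge1$ depends on the scaling and equals one for the Nesterov–Todd (NT) scaling. The Cartesian property allows nonmonotonicity only between factors of the cone: for one semidefinite cone it is monotonicity. Other $P$-type properties have been studied in connection with uniqueness and convergence [9, 10].

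We strengthen the theorem of [1] in its hypothesis and in its bound. Of the Cartesian property we retain one consequence, a bound on the Newton system in the NT scalings, which we call the scaled $P_*(\kappa)$ property. If some feasible point has known bounded size, we obtain the following bounds from an infeasible start, each to be multiplied by $O(\log(r/\varepsilon))$.

| Property | Cone | Bound |
|---|---|---|
| scaled | any symmetric cone | $\sqrt{(1+\kappa)\,r\min\{\bar r,1+\kappa\}}$ |
| scaled | product of half-lines and second-order cones | $\sqrt{(1+\kappa)r}$ |
| Cartesian | any symmetric cone | $\sqrt{(1+\kappa)r}$ |

Over the orthant, this improves both terms in the bound of [6]. The main new tool is a neighborhood whose eigenvalue section is a zonotope, with an edge direction for every pair of eigenvalues in a factor.

Several ingredients have precedents. Descending on a potential, and bounding its projected gradient through the transposed problem, goes back to Kojima, Megiddo and Ye [11]. Our direction is regularized in the manner of Levenberg and Marquardt. The scaled property is a conic analogue of the operator norm description of the handicap in [6], and Lemma 3.1(iii) parallels the proof given there of Väliaho's transposition theorem [12].

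Section 2 collects facts on Euclidean Jordan algebras (EJAs). Section 3 defines the problem class, the neighborhoods and the algorithm. Sections 4 and 5 analyze its two steps, Section 6 derives the iteration bounds, and Section 7 concludes.

## 2 EJAs and Symmetric Cones

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_m$, where $\mathcal J_\nu$ is a simple EJA of rank $r_\nu$ and dimension $n_\nu$. Put $r=\sum r_\nu$ and $\bar r=\max r_\nu$. The unit is $e$, and the cone of squares $\mathcal K$ induces the order $\preceq$. We use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, its norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_\infty$. Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$.

For operators, $\operatorname{Tr}$ is the trace and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. A positive definite operator $B$ defines the norm $\|x\|_B=\langle x,Bx\rangle^{1/2}$. Finally, $[\tau]_\pm=\max\{\pm\tau,0\}$.

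We use the following standard facts [13, 14].

**(J1)** A Jordan frame $\{c_i\}$ of $\mathcal J_\nu$ splits it into nonzero orthogonal Peirce spaces $\mathcal J_{ij}$, $i\le j$, with $\mathcal J_{ii}=\mathbb Rc_i$. If $x=\sum x_ic_i$, then $L_x$ equals $(x_i+x_j)/2$ on $\mathcal J_{ij}$. If $y\in\mathcal J_{ij}$ with $i<j$, then $L_y$ maps every Peirce space into its orthogonal complement. In $\mathcal J_\nu$,
$$\|x\circ y\|\le\|x\|_\infty\|y\|,\qquad \operatorname{Tr}L_x=\frac{n_\nu}{r_\nu}\operatorname{tr}x,\qquad \|L_x\|_{HS}^2\ge\sum_{i\le j}\frac{(x_i+x_j)^2}4\ge\frac{r_\nu}4\|x\|^2.\tag{1}$$

**(J2)** The automorphisms of $\mathcal J_\nu$ are orthogonal and act transitively on ordered Jordan frames. Orthogonal elements of $\mathcal K$ operator commute, and operator commuting elements share a Jordan frame.

**(J3)** We have $Q_{Q_px}=Q_pQ_xQ_p$ and $e^{L_k}=Q_{\exp(k/2)}$. For invertible $p$, the operator $Q_p$ maps $\operatorname{int}\mathcal K$ onto itself.

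**(J4)** For $x,s\in\operatorname{int}\mathcal K$ there is a unique $p\in\operatorname{int}\mathcal K$, the NT scaling, with $Q_px=Q_p^{-1}s$. In each factor, $(Q_px)^2$ has the eigenvalues of $Q_{x^{1/2}}s$. These are invariant under $(x,s)\mapsto(Q_qx,Q_q^{-1}s)$ for $q\in\operatorname{int}\mathcal K$.

**(J5)** Always $n_\nu\ge r_\nu^2/2$. Moreover $n_\nu\le3r_\nu^2$ unless $r_\nu=2$, which is the case of a second-order cone.

Let $\{x,y,w\}=(x\circ y)\circ w+(w\circ y)\circ x-(x\circ w)\circ y$, so that $\{x,y,x\}=Q_xy$ and $\{x,y,y\}=x\circ y^2$. Polarizing (J3) gives
$$e^{\tau L_z}\{x,y,w\}=\{e^{\tau L_z}x,\ e^{-\tau L_z}y,\ e^{\tau L_z}w\}.\tag{2}$$

## 3 The Scaled $P_*(\kappa)$-SCHLCP and the Algorithm

Given linear maps $\mathcal M,\mathcal N:\mathcal J\to\mathcal J$ and $b\in\mathcal J$, the SCHLCP asks for
$$\mathcal Mx+\mathcal Ns=b,\qquad x\circ s=0,\qquad x,s\in\mathcal K.$$
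Let $\mathcal L=\{(u,w):\mathcal Mu+\mathcal Nw=0\}$, let $\kappa\ge0$, and put $\gamma=\sqrt{1+4\kappa}$. The *Cartesian $P_*(\kappa)$ property* is
$$\langle u,w\rangle\ge-4\kappa\sum_\nu[\langle u^{(\nu)},w^{(\nu)}\rangle]_+\qquad\text{on }\mathcal L.$$
The factors in [1] need not be simple. Splitting them into simple ones preserves this inequality, so no generality is lost.

Call an invertible operator $W$ *admissible* if, with $W^{-*}=(W^*)^{-1}$,
$$\langle u,w\rangle\ge-\kappa\|Wu+W^{-*}w\|^2\qquad\text{on }\mathcal L.\tag{3}$$
The problem has the *scaled $P_*(\kappa)$ property* if $Q_p$ is admissible for every $p\in\operatorname{int}\mathcal K$. This is the first inequality of [1, Lemma 4.1], restricted to NT scalings. Over the orthant the two properties coincide, because $\inf_{p>0}(pu+w/p)^2=4[uw]_+$.

**Lemma 3.1.**

(i) Under the Cartesian property, every invertible $W$ preserving the factors is admissible. In particular, the scaled property holds.

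(ii) Under the scaled property, $e^{L_k}Q_p$ is admissible for all $k\in\mathcal J$ and $p\in\operatorname{int}\mathcal K$.

(iii) If $W$ is admissible, then $\mathcal L_W:=\{(Wu,W^{-*}w):(u,w)\in\mathcal L\}$ equals $\{(a+Ga,a-Ga):a\in\mathcal J\}$ for an operator $G$ with $\|G\|\le\gamma$. Every $(y,y')\perp\mathcal L_W$ satisfies $\|y+y'\|\le\gamma\|y-y'\|$.

*Proof.* Part (i) follows from $4[\langle u^{(\nu)},w^{(\nu)}\rangle]_+\le\|(Wu+W^{-*}w)^{(\nu)}\|^2$.

For (ii), note that (3) depends on $W$ only through $W^*W$. By (J3), $Q_pe^{2L_k}Q_p=Q_{p'}^2$ with $p'=(Q_p\exp k)^{1/2}$.

For (iii), write the elements of $\mathcal L_W$ as $(a+d,a-d)$. Then (3) says $\|d\|\le\gamma\|a\|$. Since $\dim\mathcal L\ge\dim\mathcal J$, the projection onto $a$ is a bijection, which defines $G$. Orthogonality to $\mathcal L_W$ means $y+y'=-G^*(y-y')$. ∎

**Example 3.1.** Let $\mathcal J$ be the algebra of real symmetric matrices. Suppose that $uw$ has an eigenvalue with positive real part for every nonzero $(u,w)\in\mathcal L$. By compactness, there is a $\kappa$ with $-\langle u,w\rangle\le4\kappa\max_i\operatorname{Re}\lambda_i(uw)$ on $\mathcal L$. For $\tilde u=pup$ and $\tilde w=p^{-1}wp^{-1}$, the matrix $\tilde u\tilde w$ is similar to $uw$, and its symmetric part is at most $(\tilde u+\tilde w)^2/4$. Hence $4\operatorname{Re}\lambda_i(uw)\le\|\tilde u+\tilde w\|^2$, and the scaled property holds.

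For instance, write
$$u=\begin{pmatrix}u_0+u_1&u_2\\u_2&u_0-u_1\end{pmatrix},$$
take $\mathcal N=-I$, and let $w=\mathcal Mu$ have coordinates $(u_1-u_0/4,\ u_1-u_0,\ u_2)$. Then $\operatorname{tr}(uw)=2(u_1^2+u_2^2-u_0^2/4)$. If this is positive, the eigenvalue condition is clear. Otherwise, for $u\neq0$ we may assume $u_0=1$. Then $\det u>0$ and $\det w\le\frac32u_1-\frac{15}{16}<0$, so $uw$ has a positive eigenvalue. Thus the scaled property holds. Since $m=1$ and $\langle e,\mathcal Me\rangle<0$, the Cartesian property fails for every $\kappa$.

From now on the scaled $P_*(\kappa)$ property is assumed.

### 3.1 The central path and two large neighborhoods

For $x,s\in\operatorname{int}\mathcal K$ with NT scaling $p$, and for $t>0$, put
$$v=Q_px/t=Q_p^{-1}s/t.$$
The central path condition $x\circ s=t^2e$ reads $v=e$. Our neighborhoods have the form $\{\psi_\beta(v)<\infty\}$, where $\beta>0$ and $\psi_\beta$ is a sum over the factors. We work in one factor and omit its index from elements and operators.

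Put $h=2n_\nu/r_\nu$. For a symmetric operator $T$ on the factor, define the element $\Pi T$ by $\langle\Pi T,y\rangle=\operatorname{Tr}(TL_y)$ for all $y$. The map $\Pi$ is onto, because $y\mapsto L_y$ is injective. The *box barrier* and the *zonotope barrier* are
$$\psi_\beta(v)=\min\{-\log\det(e-4y^2):\ v=e+y+\sigma,\ \|y\|_\infty<\tfrac12,\ 0\preceq\sigma\preceq\beta e\},$$
$$\psi_\beta(v)=\min\{-\log\det(I-h^2T^2):\ v=e+\Pi T+\sigma,\ \|T\|<\tfrac1h,\ 0\preceq\sigma\preceq\beta e\},$$
respectively, with value $+\infty$ if no representation exists. Finite minima are attained, since the sublevel sets are compact. Both functions are invariant under automorphisms, so by (J2) they depend only on the eigenvalues of $v$.

To a minimizer we attach an element $z$ and positive definite operators $D$ and $A$. For the box barrier,
$$z=(\tfrac12e-y)^{-1}-(\tfrac12e+y)^{-1},\qquad g=2+\|z\|,\qquad D=gI,\qquad A=g^2I.$$
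For the zonotope barrier, the gradient in $T$ is orthogonal to $\ker\Pi$, so it has the form $L_z$. We put
$$L_z=(h^{-1}I-T)^{-1}-(h^{-1}I+T)^{-1},\qquad D=hI+|L_z|,\qquad\|\zeta\|_{A^{-1}}=\|D^{-1/2}L_\zeta D^{-1/2}\|_{HS}.\tag{4}$$
The least-norm formula then gives
$$\|a\|_A=\min\{\|D^{1/2}ED^{1/2}\|_{HS}:\ E=E^*,\ \Pi E=a\}.\tag{5}$$

In both cases $v$, $z$ and $\sigma$ share a Jordan frame. Indeed, by optimality $\sigma$ maximizes $\langle z,\cdot\rangle$ subject to $0\preceq\sigma\preceq\beta e$. So $\sigma$ is orthogonal to the negative part of $z$, and $\beta e-\sigma$ to its positive part. By (J2), $z$ and $\sigma$ share a frame $\{c_i\}$. For the box, $y$ is a function of $z$. For the zonotope, $T$ is a function of $L_z$ and hence a scalar $\tau_{ij}$ on each $\mathcal J_{ij}$. By (J1),
$$\Pi T=\sum_{i\le j}\tau_{ij}\dim(\mathcal J_{ij})\,\frac{c_i+c_j}2.\tag{6}$$
This proves the claim and explains the name of the barrier.

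**Large second-order cones.** If $r_\nu=2$ and $n_\nu>4$, we modify the zonotope barrier to avoid dependence on $n_\nu$. We use the function of two eigenvalues obtained in the simple algebra of rank two and dimension four, where $h=4$. In that model, $A$ and $D$ commute with the automorphisms fixing $c_1,c_2$, which act on $\mathcal J_{12}$ as its full orthogonal group. So $A$ and $D$ preserve $\operatorname{span}\{c_1,c_2\}$ and are scalar on $\mathcal J_{12}$. We define $z,\sigma,A,D$ in $\mathcal J_\nu$ by the same coefficients in a frame of $v$. In particular, $D=4I+|L_z|$.

Any two elements of $\mathcal J_\nu$ lie, together with $c_1,c_2$, in a subalgebra isomorphic to the model. Hence the next two lemmas pass from the model to $\mathcal J_\nu$, and we need not treat these factors in their proofs. By (J5), every factor now has $2\le h\le6r_\nu$.

Returning to $\mathcal J$, we assemble $z,\sigma,A,D$ from the factors. Put $\chi=1$ for the box barrier and $\chi=\bar r$ for the zonotope barrier, and define
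$$\Gamma=12\sqrt\chi+2\|z\|.$$

**Lemma 3.2.** We have $\psi_\beta\ge0$, with equality if $e\preceq v\preceq(1+\beta)e$. If $\psi_\beta(v)<\infty$, then:

(i) $\|v-\sigma-e\|_\infty<\frac12$, and so $\frac12e\prec v\prec(\frac32+\beta)e$.

(ii) $D\succeq I$, $-D\preceq L_z\preceq D$, $DL_v=L_vD$ and $A\preceq\Gamma^2I$.

(iii) For $0\le\theta<1$ and $\|a\|_A\le\frac12$,
$$\psi_{(1-\theta)\beta}(v-\theta\sigma+a)\le\psi_\beta(v)+\langle z,a\rangle+2\|a\|_A^2.$$

*Proof.* The first statement is immediate. For the others it suffices to treat one factor. We begin with the zonotope.

The map $\Pi$ sends positive semidefinite operators into $\mathcal K$, since $L_y\succeq0$ for $y\in\mathcal K$. Also $\Pi I=\frac h2e$ by (1). This gives (i).

The first three claims in (ii) follow from (4) and the common frame of $v$ and $z$. The last follows from (1):
$$\|\zeta\|_{A^{-1}}\ge\frac{\|L_\zeta\|_{HS}}{\|D\|}\ge\frac{\sqrt{r_\nu}\,\|\zeta\|}{2(6r_\nu+\|z\|)}\ge\frac{\|\zeta\|}\Gamma.$$

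For (iii), let $E$ attain (5). Then $T+E$ and $(1-\theta)\sigma$ represent $v-\theta\sigma+a$. The operators $B_\pm=h^{-1}I\pm T$ satisfy
$$B_\pm^{-1}\preceq(h^{-1}I-|T|)^{-1}=|L_z|+(h^{-1}I+|T|)^{-1}\preceq D.$$
Hence $\|B_\pm^{-1/2}EB_\pm^{-1/2}\|_{HS}\le\|a\|_A\le\frac12$, and $B_\pm\pm E\succ0$. Apply $-\log(1+\tau)\le-\tau+\tau^2$, valid for $|\tau|\le\frac12$, to the eigenvalues of $\pm B_\pm^{-1/2}EB_\pm^{-1/2}$. The linear terms add up to $\operatorname{Tr}(L_zE)=\langle z,a\rangle$, which proves (iii).

For the box, (i) and (ii) are immediate. For (iii), the elements $y_\pm=\frac12e\pm y$ satisfy $y_\pm^{-1}\preceq ge$, so $\|Q_{y_\pm^{-1/2}}a\|\le\|a\|_A$. The same scalar inequality finishes the proof. ∎

**Lemma 3.3.** For all $k,\xi,a\in\mathcal J$,
$$\|k\circ\xi\|_A\le\|k\|_D\|\xi\|_D,\qquad\|k\circ a\|_D\le14\|k\|_D\|a\|_A.$$

*Proof.* Again one factor suffices. For the box, both claims follow from (1). For the zonotope, the first follows from (5), because $k\circ\xi=\Pi\big(\frac12(k\otimes\xi+\xi\otimes k)\big)$.

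For the second we use the classical difference formula for the Sobolev seminorm of order $\frac12$. The operators $U_\tau=e^{i\tau L_z}$ are unitary on the complexified algebra. Diagonalizing $L_z$ gives
$$[\xi]^2:=\langle\xi,|L_z|\xi\rangle=\frac1{2\pi}\int_{\mathbb R}\|U_\tau\xi-\xi\|^2\,\frac{d\tau}{\tau^2}.$$
Complex elements satisfy $\|x\circ y\|\le\sqrt2\|x\|\|y\|$, and hence $\|\{x,y,w\}\|\le6\|x\|\|y\|\|w\|$. Both sides of (2) are entire in $\tau$, so
$$U_\tau(k\circ\xi^2)-k\circ\xi^2=\{U_\tau k-k,U_{-\tau}\xi,U_\tau\xi\}+\{k,U_{-\tau}\xi-\xi,U_\tau\xi\}+\{k,\xi,U_\tau\xi-\xi\}.$$
By Minkowski's inequality, $[k\circ\xi^2]\le6[k]\|\xi\|^2+12\|k\|\|\xi\|[\xi]$. Since $\|\cdot\|_D^2=h\|\cdot\|^2+[\cdot]^2$, we obtain
$$\|k\circ\xi^2\|_D\le\sqrt h\,\|k\|\|\xi\|^2+[k\circ\xi^2]\le\frac{19}h\|k\|_D\|\xi\|_D^2.$$

Let $E$ attain (5), and let $\mu_j$ be the eigenvalues of $D^{1/2}ED^{1/2}$. Then $E=\sum\mu_j\,\xi_j\otimes\xi_j$ with $\|\xi_j\|_D=1$. Hence $a=\sum\mu_j\xi_j^2$, where $\sum|\mu_j|\le\sqrt{n_\nu}\|a\|_A$. Finally, $19\sqrt{n_\nu}/h\le19/\sqrt2<14$ by (J5). ∎

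### 3.2 The search direction and the starting point

Let $G$ be the operator of Lemma 3.1(iii) for $W=Q_p$. The search direction is given by
$$(A+G^*DG)a=-z,\qquad d=Ga,\qquad\Delta x=tQ_p^{-1}(a+d),\qquad\Delta s=tQ_p(a-d).\tag{7}$$
Thus $(\Delta x,\Delta s)\in\mathcal L$. We measure its length $\delta\ge0$ by
$$\delta^2=\|a\|_A^2+\|d\|_D^2=-\langle z,a\rangle.\tag{8}$$

We assume that a number $\rho>0$ is known such that
$$\mathcal Mx^*+\mathcal Ns^*=b\quad\text{for some }0\preceq x^*,s^*\preceq\rho e.\tag{9}$$
A bound on the size of a solution, as used in [1], provides such a $\rho$. Put $x^0=s^0=\rho e$ and $R^0=b-\mathcal Mx^0-\mathcal Ns^0$.

**Lemma 3.4.** Let $0<\varepsilon\le\frac12$. Starting from $(x^0,s^0)$, one finds in $O(\sqrt r\log(r/\varepsilon))$ Newton steps a pair with
$$\tfrac12\varepsilon\rho e\preceq x,s\preceq2\rho e,\qquad b-\mathcal Mx-\mathcal Ns=\phi R^0,\qquad0\le\phi\le\varepsilon.$$

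*Proof.* Put $\eta=\varepsilon/2$ and minimize $\phi$ subject to
$$b-\mathcal Mx-\mathcal Ns=\phi R^0,\qquad\eta\rho e\preceq x,s\preceq(2-\eta)\rho e,\qquad0\le\phi\le2.$$
The logarithmic barrier of this convex set is self-concordant with parameter $\vartheta=4r+2$, and $(x^0,s^0,1)$ is its minimizer. The point $(1-\eta)(x^*,s^*,0)+\eta(x^0,s^0,1)$ is feasible, so the optimal value is at most $\eta$. Started at the analytic center, the short-step barrier method minimizes a linear function with values in $[0,2]$ to accuracy $\eta$ in $O(\sqrt\vartheta\log(\vartheta/\eta))$ steps [15, Section 4.2]. ∎

> **Input:** a precision $0<\varepsilon\le\frac12$, a number $\rho$ satisfying (9), and one of the two barriers.
>
> **Step 0.** Compute $(x,s)$ by Lemma 3.4. Set $t=\varepsilon\rho/2$ and $\beta=4/\varepsilon$.
>
> **Step 1.** If $\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle$, stop. Otherwise compute $v,z,A,D,\Gamma$, solve (7), and compute $\delta$.
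>
> **Step 2 (corrector).** If $\delta>\frac1{10}$, add $\frac1{200\delta}(\Delta x,\Delta s)$ to $(x,s)$ and go to Step 1.
>
> **Step 3 (predictor).** Set $\theta=1/(10\Gamma\sqrt r)$. If $\beta>1$, replace $(t,\beta)$ by $(t/(1-\theta),(1-\theta)\beta)$. Otherwise replace $t$ by $t/(1+\theta)$. Go to Step 1.

*Figure 1: The algorithm*

**Remark 3.1.** (i) The algorithm does not use $\kappa$. Its predictor moves the target and leaves $(x,s)$ fixed. Since $\theta\le1/120$, we always have $\beta>\frac12$. Both neighborhoods therefore contain all points with $e\preceq v\preceq\frac32e$.

(ii) An iteration is a Newton step in Step 0 or a pass through Step 1. The latter needs the NT scaling, a spectral decomposition, one evaluation of the barrier and one linear system. All are assumed exact. The box barrier is evaluated by truncating the eigenvalues of $v-e$ to $[0,\beta]$. By (6), the zonotope barrier requires a convex problem with $O(r_\nu^2)$ scalar variables per factor, whose data are $\beta$ and the eigenvalues of $v$.

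## 4 Analysis of the Corrector Step

We show that a corrector lowers the barrier by an absolute constant. Let $f(\tau)=\tau\coth\tau$ and $f_1(\tau)=\tanh(\tau/2)/\tau$, extended continuously to $\tau=0$.

**Lemma 4.1.** If $\|k\|_D\le\frac14$, then $f(L_k)$ has norm at most $\frac32$ with respect to both $\|\cdot\|_D$ and $\|\cdot\|_{D^{-1}}$. Also, $f_1(L_k)$ has norm at most $1$ with respect to $\|\cdot\|_D$.

*Proof.* By Lemma 3.3, $\|L_k^2\xi\|_D\le14\|k\|_D^2\|\xi\|_D\le\|\xi\|_D$. The functions $f$ and $f_1$ are even, with radius of convergence $\pi$. The absolute values of their Taylor coefficients sum to $2-\cot1<\frac32$ and $\tan\frac12<1$, respectively. The bound for $\|\cdot\|_{D^{-1}}$ follows by duality, since $f(L_k)$ is symmetric. ∎

**Lemma 4.2.** Let $\psi_\beta(v)<\infty$ and $\|a\|_A,\|d\|_D\le\eta\le\frac1{200}$. Then there are $k$ and $v'$ with
$$v+a\pm d=e^{\pm L_k}v',\qquad\psi_\beta(v')\le\psi_\beta(v)+\langle z,a\rangle+7\eta^2.$$

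*Proof.* By Lemma 3.2, $L_v\succeq\frac12I$ commutes with $D$. So $L_v^{-1}$ has norm at most $2$ with respect to $\|\cdot\|_D$. On the ball $\|k\|_D\le4\eta$, the continuous map
$$k\mapsto L_v^{-1}\big(f(L_k)d-k\circ a\big)$$
has values of norm at most $2(\frac32\eta+56\eta^2)\le4\eta$, by Lemmas 3.3 and 4.1. Brouwer's theorem gives a fixed point $k$. It satisfies $L_k(v+a)=f(L_k)d$, that is, $\tanh(L_k)(v+a)=d$.

Put $v'=\cosh(L_k)^{-1}(v+a)$. Then $\sinh(L_k)v'=d$, which proves the first claim. Since $\cosh\tau-1=\tanh(\tau/2)\sinh\tau$, we also have
$$v'=v+a-k\circ\xi,\qquad\xi=f_1(L_k)d,\qquad\|\xi\|_D\le\eta.$$
By Lemmas 3.2(ii) and 3.3, both $|\langle z,k\circ\xi\rangle|=|\langle L_zk,\xi\rangle|$ and $\|k\circ\xi\|_A$ are at most $4\eta^2$. Lemma 3.2(iii) with $\theta=0$ gives
$$\psi_\beta(v')-\psi_\beta(v)\le\langle z,a\rangle+4\eta^2+2(\eta+4\eta^2)^2\le\langle z,a\rangle+7\eta^2.\qquad∎$$

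**Lemma 4.3.** A corrector keeps $x,s$ in $\operatorname{int}\mathcal K$, preserves the residual, and lowers $\psi_\beta(v)$ by at least $1/4000$.

*Proof.* Apply Lemma 4.2 to $(a,d)/(200\delta)$ with $\eta=1/200$. By (8),
$$\psi_\beta(v')-\psi_\beta(v)\le-\frac\delta{200}+\frac7{40000}<-\frac1{4000}.$$
In particular $v'\in\operatorname{int}\mathcal K$, so the new pair is interior by (J3). By (J4), its scaled point has the eigenvalues of $v'$ in every factor. The residual is preserved because $(\Delta x,\Delta s)\in\mathcal L$. ∎

## 5 Analysis of the Predictor Step

We first bound the increase of the barrier, and then bound $\theta$ from below.

**Lemma 5.1.** A predictor raises $\psi_\beta(v)$ by at most $\frac14$.

*Proof.* If $\beta>1$, the new scaled point is $v-\theta\sigma+a'$ with $a'=-\theta(v-\sigma)$, and the new width is $(1-\theta)\beta$. If $\beta\le1$, the new point is $v+a'$ with $a'=\theta v$, and the width is unchanged. In both cases Lemma 3.2(i) gives $\|a'\|\le\frac52\theta\sqrt r=1/(4\Gamma)$. Hence $\|a'\|_A\le\frac14$ and $\langle z,a'\rangle\le\frac18$. Now apply Lemma 3.2(iii). ∎

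In the rest of this section, $\delta\le\frac1{10}$. With $a,d$ from (7), put
$$\zeta=Aa,\qquad q=Dd,\qquad\hat z=z+\zeta.$$
Equation (7) reads $\hat z=-G^*q$. Together with (8), this gives
$$(\hat z+q,\ \hat z-q)\perp\mathcal L_{Q_p},\qquad\|\zeta\|_{A^{-1}}\le\tfrac1{10},\qquad\|q\|_{D^{-1}}\le\tfrac1{10}.\tag{10}$$
Since $A\preceq\Gamma^2I$, we have $\|\zeta\|\le\Gamma/10$. The definition of $\Gamma$ then yields
$$\Gamma\le15\sqrt\chi+\tfrac52\|\hat z\|.\tag{11}$$

The element $q$ may have norm of order $\sqrt\Gamma$, so a direct use of Lemma 3.1(iii) gives only a linear dependence on $\kappa$. We therefore change the scaling first, so as to remove most of $q$.

**Lemma 5.2.** For the zonotope barrier, $\Gamma\le18\gamma\sqrt{\bar r}$.

*Proof.* Let $R=\operatorname{sgn}(L_z)$, with $\operatorname{sgn}0=1$. This is an orthogonal involution commuting with $D$. Let $H=D-|L_z|$, which is the scalar $h$ on each factor. Then $RD=L_z+RH$ and $H^2\preceq6\bar rD$.

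Since $\langle k\circ\zeta,\xi\rangle=\langle\zeta,k\circ\xi\rangle$, Lemma 3.3 gives $\|k\circ\zeta\|_{D^{-1}}\le\|\zeta\|_{A^{-1}}\|k\|_D$. By (10) and Lemma 4.1, the continuous map
$$k\mapsto RD^{-1}\big(f(L_k)q-k\circ\zeta\big)$$
sends the ball $\|k\|_D\le\frac15$ into the ball of radius $\frac3{20}+\frac1{50}<\frac15$. A fixed point $k$ satisfies
$$f(L_k)q-L_k\hat z=RHk.\tag{12}$$

Let $C=\cosh L_k$ and $S=\sinh L_k$, and put
$$z'=C\hat z-Sq,\qquad q'=Cq-S\hat z.$$
Apply to (12) the function $\sinh(\tau)/\tau$ of $L_k$. The left side becomes $q'$. Since $\|L_k\|\le\|k\|_D\le\frac15$, we obtain
$$\|q'\|\le1.01\,\|Hk\|\le1.01\,\frac{\sqrt{6\bar r}}5<\frac{\sqrt{\bar r}}2.$$

By (10), the pair
$$(z'+q',\ z'-q')=\big(e^{-L_k}(\hat z+q),\ e^{L_k}(\hat z-q)\big)$$
is orthogonal to $\mathcal L_W$ for $W=e^{L_k}Q_p$. Parts (ii) and (iii) of Lemma 3.1 give $\|z'\|\le\gamma\|q'\|$. Finally, $\hat z=Cz'+Sq'$, so $\|\hat z\|\le e^{1/5}\gamma\|q'\|\le\gamma\sqrt{\bar r}$. The claim follows from (11). ∎

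**Lemma 5.3.** For the box barrier, $\Gamma\le18\gamma^2$. If the Cartesian property holds, then $\Gamma\le18\gamma$.

*Proof.* Here $D\preceq\Gamma I$. So (10) and Lemma 3.1(iii) give $\|\hat z\|\le\gamma\|q\|\le\gamma\sqrt\Gamma/10$. By (11), $\Gamma\le15+(\gamma^2+\Gamma)/8$, which proves the first claim.

Assume the Cartesian property. Put $y=\hat z+q$, $y'=\hat z-q$ and $\tau_\nu=\langle y^{(\nu)},y'^{(\nu)}\rangle$. We choose a positive definite operator $V$ factor by factor, omitting the index on elements. If $\tau_\nu\ne0$, let
$$V^2=\frac{y\otimes y}{|\tau_\nu|}+I-\frac{y'\otimes y'}{\|y'\|^2}.$$
Then $V^{-1}y=\operatorname{sgn}(\tau_\nu)Vy'$, and both sides have squared norm $|\tau_\nu|$. If $\tau_\nu=0$, let $V$ equal $1/\eta$ on $\mathbb Ry$ and $\eta$ on $y^\perp$. Then $V^{-1}y$ and $Vy'$ tend to zero with $\eta$.

The pair $(V^{-1}y,Vy')$ is orthogonal to $\mathcal L_{VQ_p}$. Applying parts (i) and (iii) of Lemma 3.1 and letting $\eta\to0$, we get
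$$\sum_\nu[\tau_\nu]_+\le\gamma^2\sum_\nu[\tau_\nu]_-.\tag{13}$$

Let $\delta_\nu^2$ be the contribution of the $\nu$th factor to $\|a\|_A^2+\|d\|_D^2$. Then $\|\zeta^{(\nu)}\|\le g_\nu/10$ and $\|q^{(\nu)}\|^2\le g_\nu\delta_\nu^2$. The first inequality gives
$$g_\nu\le\tfrac{10}9\big(2+\|\hat z^{(\nu)}\|\big)\le3+\|\hat z^{(\nu)}\|^2,$$
and therefore
$$\tau_\nu=\|\hat z^{(\nu)}\|^2-\|q^{(\nu)}\|^2\ge0.99\,\|\hat z^{(\nu)}\|^2-3\delta_\nu^2.$$
Hence $\sum[\tau_\nu]_-\le0.03$. By (13), $0.99\|\hat z\|^2\le0.03(\gamma^2+1)$. So $\|\hat z\|\le\gamma$, and (11) completes the proof. ∎

## 6 Complexity Analysis

Define
$$\Lambda=\begin{cases}\gamma\sqrt{\bar r}&\text{for the zonotope barrier,}\\ \gamma&\text{for the box barrier under the Cartesian property,}\\ \gamma^2&\text{for the box barrier otherwise.}\end{cases}$$
By Lemmas 5.2 and 5.3, every predictor has $\theta\ge\theta_0:=1/(180\Lambda\sqrt r)$.

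**Lemma 6.1.** Suppose that Steps 1–3, without the stopping test, start with parameters $t_0$ and $\beta_0\ge1$ at a point with $\psi_{\beta_0}(v)=0$. For $0<\varepsilon'\le\frac12$, they reach $\langle x,s\rangle\le\varepsilon'r(t_0\beta_0)^2$ within $O(\Lambda\sqrt r\log(\beta_0/\varepsilon'))$ iterations.

*Proof.* The barrier starts at zero and is nonnegative. By Lemmas 4.3 and 5.1, it stays finite, and at any time the number of correctors is at most $1000$ times the number of predictors. So it suffices to count predictors.

While $\beta>1$, each predictor multiplies $\beta$ by at most $1-\theta_0$ and preserves $t\beta$. After at most $\lceil\theta_0^{-1}\log\beta_0\rceil$ of them, we have $\frac12<\beta\le1$ and $t<2t_0\beta_0$. After $j$ further predictors, Lemma 3.2(i) gives
$$\langle x,s\rangle=t^2\|v\|^2\le25\,r(t_0\beta_0)^2(1+\theta_0)^{-2j}.$$
Thus $j=\lceil\theta_0^{-1}\log(25/\varepsilon')\rceil$ suffices. ∎

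**Theorem 6.1.** Let the SCHLCP have the scaled $P_*(\kappa)$ property, assume (9), and let $0<\varepsilon\le\frac12$. The algorithm returns $x,s\in\operatorname{int}\mathcal K$ with
$$\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle,\qquad\|b-\mathcal Mx-\mathcal Ns\|\le\varepsilon\|b-\mathcal Mx^0-\mathcal Ns^0\|.$$
Step 0 takes $O(\sqrt r\log(r/\varepsilon))$ iterations. The number of further iterations is

(i) $O\big(\sqrt{(1+\kappa)r\bar r}\,\log\varepsilon^{-1}\big)$ with the zonotope barrier;

(ii) $O\big((1+\kappa)\sqrt r\,\log\varepsilon^{-1}\big)$ with the box barrier;

(iii) $O\big(\sqrt{(1+\kappa)r}\,\log\varepsilon^{-1}\big)$ with the box barrier, if the Cartesian $P_*(\kappa)$ property holds.

*Proof.* The residual bound holds after Step 0, and the residual does not change afterwards. At that moment the eigenvalues of $Q_{x^{1/2}}s$ lie in $[\varepsilon^2\rho^2/4,\ 4\rho^2]$. By (J4), $e\preceq v\preceq(4/\varepsilon)e$, so the barrier vanishes. Apply Lemma 6.1 with $\varepsilon'=\varepsilon/4$, noting that $t_0\beta_0=2\rho$ and $\langle x^0,s^0\rangle=r\rho^2$. ∎

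Specializing (i) to particular cones gives the following.

**Corollary 6.1.** Under the assumptions of Theorem 6.1, a problem over a product of half-lines and second-order cones of arbitrary dimensions needs $O(\sqrt{(1+\kappa)r}\log(r/\varepsilon))$ iterations. A problem over the cone of positive semidefinite $r\times r$ matrices needs $O(r\sqrt{1+\kappa}\log\varepsilon^{-1})$ iterations.

### 6.1 Feasible starting points

Let $(x^0,s^0)$ now be any strictly feasible pair. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $Q_{(x^0)^{1/2}}s^0$, and put $\omega=\lambda_{\max}/\lambda_{\min}$. Skip Step 0 and set $t_0=\sqrt{\lambda_{\min}}$ and $\beta_0=\sqrt\omega$. The barrier vanishes at this point, so Lemma 6.1 applies with $\varepsilon'=\varepsilon/\omega$.

**Corollary 6.2.** Under the scaled $P_*(\kappa)$ property, the algorithm started at any strictly feasible pair keeps feasibility and reduces the gap by a factor $\varepsilon\le\frac12$. The bounds (i)–(iii) of Theorem 6.1 hold under their respective conditions, with $\log(\omega/\varepsilon)$ in place of $\log\varepsilon^{-1}$.

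## 7 Conclusion

A square-root dependence on $\kappa$ over symmetric cones does not require the Cartesian property. A bound on the Newton system in the NT scalings suffices, once the neighborhood has an edge direction for each Peirce space. For the Cartesian problems of [1], the factor $(1+\kappa)^3r^{3/2}$ drops to $\sqrt{(1+\kappa)r}$, after an initial phase whose length is independent of $\kappa$. These bounds concern the direction (7), not the Newton directions of [1]. We do not know whether the factor $\sqrt{\bar r}$ can be removed for non-Cartesian problems, or whether the exponent of $\kappa$ can be brought below $\frac12$.

## References

[1] Asadi, S., Mansouri, H., Darvay, Zs., Zangiabadi, M., Mahdavi-Amiri, N.: Large-neighborhood infeasible predictor-corrector algorithm for P-horizontal linear complementarity problems over Cartesian product of symmetric cones. Operations Research Report 2018-01, Eötvös Loránd University (2018)

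[2] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)

[3] Potra, F.A., Sheng, R.: A large-step infeasible-interior-point method for the $P_*$-matrix LCP. SIAM J. Optim. 7, 318–335 (1997)

[4] de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. 129, 383–402 (2011)

[5] E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)

[6] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

[7] Luo, Z.Y., Xiu, N.H.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A 52, 1769–1784 (2009)

[8] Wang, G.Q., Lesaja, G.: Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. Optim. Methods Softw. 28, 600–618 (2013)

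[9] Gowda, M.S., Song, Y., Ravindran, G.: On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. Linear Algebra Appl. 370, 355–368 (2003)

[10] Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. 20, 2560–2583 (2010)

[11] Kojima, M., Megiddo, N., Ye, Y.: An interior point potential reduction algorithm for the linear complementarity problem. Math. Program. 54, 267–279 (1992)

[12] Väliaho, H.: Determining the handicap of a sufficient matrix. Linear Algebra Appl. 253, 279–298 (1997)

[13] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)

[14] Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. 96, 409–438 (2003)

[15] Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
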